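# THE PRICE OF SHUFFLING ONCE IN STATIONARY METHODS FOR SADDLE POINT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized primal-dual method of Dang and Lan draws one of $p$ dual blocks at every iteration. We determine what is lost, on problems with identity coupling blocks, when one random order is drawn and then repeated. Consider any method with fixed coefficients and arbitrary finite memory that solves each dual subproblem once per pass, has the correct fixed points and bounded iterates, and outputs a weighted average. We prove that, as the number $T$ of passes grows, its normalized expected gap is at least $(\kappa_p-o(1))/T$, where $\kappa_p=\pi^{-1}\ln p+O(1)$ is explicit. The hard instances do not depend on the order, and $\kappa_p$ is attained for every $p$. Independent sampling gives at most $(1+o(1))/T$ on the same instances. We also show that no deterministic algorithm, even with adaptive block selection, avoids the factor $\ln p$ at comparison points that are symmetric in the blocks.

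**Keywords.** Saddle Point Optimization, Lower Complexity Bounds, Single Shuffling, Resolvent Splitting, Alternating Direction Method of Multipliers

## 1. Introduction.

We study the saddle point problem

$$
\min_{x\in\mathbb R^m}\ \max_{y\in Y}\ \Big\{\Big\langle x,\sum_{i=1}^p y_i\Big\rangle-J(y)\Big\},\qquad J(y)=\sum_{i=1}^pJ_i(y_i),
\tag{1.1}
$$

where $p\ge2$, $Y=Y_1\times\cdots\times Y_p$, and $J_i$ is a proper closed convex function with domain $Y_i\subseteq\mathbb R^m$. This is the model of Dang and Lan [8] with $G=0$, $X=\mathbb R^m$ and $A_i=I$. It is also the Lagrangian form of $\min\{J(y):\sum_iy_i=0\}$, a standard setting for the multi-block alternating direction method of multipliers (ADMM). As in [8], an output $\hat z=(\hat x,\hat y)$ is assessed through $\mathbb E[Q(\hat z,z)]$ at each fixed $z=(x,y)$, where

$$
Q(\hat z,z)=\Big[\Big\langle \hat x,\sum_i y_i\Big\rangle-J(y)\Big]-\Big[\Big\langle x,\sum_i\hat y_i\Big\rangle-J(\hat y)\Big].
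$$

Methods start at the origin, and $z$ ranges over $Z=\{(x,y)\in\mathbb R^m\times Y:\|x\|\le R,\ \|y\|\le D\}$.

After $N$ dual subproblems, the bound in [8] is of order $p^2RD/N$. Later analyses of independent sampling reduce the leading term to $pRD/N$ [1, 6]. In this normalization, the lower bounds of Woodworth and Srebro [17] have order $pRD/N$ for randomized algorithms and $p^{3/2}RD/N$ for deterministic ones. They leave open what happens when the blocks are shuffled only once. For that rule, lower bounds are known for stochastic gradient descent [15] and upper bounds for variance-reduced methods [9].

In this paper, we find the exact asymptotic rate of stationary shuffle-once methods. With $T=N/p$ passes it is $\kappa_pRD/T$, where

$$
\kappa_p=\frac1{2\sqrt{p(p-1)}}\sum_{k=1}^{p-1}\frac1{\sin(\pi k/p)}=\frac{\ln p}{\pi}+O(1).
\tag{1.2}
$$

Thus, within this class, no choice of stepsizes, extrapolation, correction steps or additional memory can replace the resampling in [8]. The main idea is that a method which is stable on all problems obeys a speed limit of Courant–Friedrichs–Lewy type [7]. We derive this limit from problems built for the given order. We then show that it depends on only two numbers attached to the method, so it carries over to a linear system that does not depend on the order.

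A second result drops stationarity. It shows that the logarithm is unavoidable for every deterministic algorithm, even at comparison points for which all orders look alike. To our knowledge, both lower bounds are new.

The stationary class is essentially that of the frugal resolvent splittings of Ryu [14] and Malitsky and Tam [12]. Their lower bounds concern memory, while ours concern the rate. Spectral lower bounds for stationary methods appear in [2], and resisting oracles come from [13]. The method attaining (1.2) belongs to the family studied in [3, 5, 16]; we supply its optimal matrix. The device of averaging an order-dependent norm over the shuffle is used in [9]. The logarithm itself is the one familiar from triangular truncation of matrices [11].

Section 2 defines the class of methods. Section 3 proves the lower bound and its sharpness. Section 4 treats algorithms that need not be stationary, and Section 5 concludes.

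## 2. Shuffle-once Methods for Saddle Point Optimization.

We first fix notation. A tuple of vectors is stored as the rows of a matrix, on which coefficient matrices act from the left. Matrices carry the Frobenius inner product, and $\dagger$ denotes the pseudoinverse. Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, let $\mathbf 1$ be their sum, and put

$$
e=\mathbf 1/\sqrt p,\qquad \Pi=I-ee^T.
$$

Let $\Delta$ be the cyclic difference matrix, $(\Delta v)_j=v_j-v_{j-1}$ with indices modulo $p$, and set

$$
W=(\Delta^T\Delta)^{1/2},\qquad s_p=\operatorname{tr}W^\dagger,\qquad \theta_*=s_p/\sqrt p .
$$

The matrices $\Pi,\Delta,W$ are circulant, so they commute. The nonzero eigenvalues of $W$ are $2\sin(\pi k/p)$ for $1\le k<p$. Hence $\theta_*=\kappa_p\sqrt{p-1}$. The estimate in (1.2) holds because $1/\sin t-1/t-1/(\pi-t)$ is bounded on $(0,\pi)$.

---

**Algorithm 1** Stationary shuffle-once method

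Draw an order of the blocks from any distribution, and relabel the blocks so that it reads $1,\dots,p$. Choose $d\ge1$ and real matrices $B,C,F,\Gamma$, where $C$ is lower triangular with positive diagonal. Set $\xi^0=0\in\mathbb R^{d\times m}$.

**for** $t=0,\dots,T-1$ **do**

1. For $j=1,\dots,p$, set $r_j=(B\xi^t)_j-\sum_{l<j}C_{jl}y_l^t$ and
$$y_j^t=\operatorname{argmin}_{w}\ J_j(w)-\langle r_j,w\rangle+\tfrac12C_{jj}\|w\|^2 .$$
2. Set $\xi^{t+1}=F\xi^t+\Gamma y^t$.

**end for**

**Output:** a weighted average $\hat x$ of the primal estimates defined below, and any $\hat y\in Y$.

---

The matrices may depend on $p,R,D$ and the order, but not on $T$ or the problem. By the optimality conditions of the subproblems, one pass is the unique solution of

$$
u=B\xi-Cy,\qquad u_j\in\partial J_j(y_j)\ \ (1\le j\le p),\qquad \xi^+=F\xi+\Gamma y .
\tag{2.1}
$$

Call (1.1) *quadratic* if each $Y_i$ is a linear subspace on which $J_i$ is a polynomial of degree at most two.

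**Definition 2.1.** Algorithm 1 is *admissible* if the following hold for every order it can draw and every quadratic problem that has a saddle point.

a) *Consistency.* The pairs $(u,y)$ produced by fixed points of the pass are exactly the pairs $((x,\dots,x),y)$ for which $(x,y)$ is a saddle point.

b) *Stability.* The states remain bounded from every initial state.

A *primal estimate* is a fixed linear combination of the rows of $\xi^t$ and $y^t$ that returns $x$ at each such fixed point. Each $u_j$ is an example. A method may use finitely many estimates per pass. Its averaging weights are nonnegative and sum to one. They may depend on $T$ and the order, but not on the problem.

The method of [8] with constant parameters and a repeated order has the form (2.1). So do the direct and corrected multi-block ADMM and, by Moreau's identity, the splittings in [3, 5, 12, 14, 16]. Our lower bound applies to them whenever their parameters make them admissible. We do not assume that the pass is nonexpansive.

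## 3. Lower Bound Analysis.

Let $\mathcal E(T)$ be the supremum of $\mathbb E[Q(\hat z,z)]$ over all problems (1.1) with a saddle point in $Z$ and over all $z\in Z$. Until Theorem 3.4, we fix an admissible method and one order.

Call $(\xi,y)\in\mathbb R^d\times\mathbb R^p$ an *equilibrium* if $\xi=F\xi+\Gamma y$. Our first lemma describes the equilibria and derives two conservation laws. For matrix-valued iterates it applies column by column.

**Lemma 3.1.** *After a reduction of the state that changes neither $u^t,y^t$ nor the primal estimates, the following hold.*

*a) There are a vector $f$ and a matrix $S$ such that the equilibria are the pairs $(xf+Sy,\,y)$ with $x\in\mathbb R$ and $y\perp\mathbf 1$. For such a pair, $B\xi-Cy=x\mathbf 1$.*

*b) There are a vector $\lambda$ and a matrix $\Lambda$ such that, for all $(\xi,y)$, with $u=B\xi-Cy$ and $\xi^+=F\xi+\Gamma y$,*

$$
\mathbf 1^Ty=\lambda^T(\xi-\xi^+),\qquad \Pi u=\Lambda(\xi-\xi^+).
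\tag{3.1}
$$

*Proof.* For $u,y\in\mathbb R^p$, consider the scalar test problem $J_j(w)=u_jw+\frac12(w-y_j)^2$, which has a saddle point. If $u=B\xi-Cy$, the pass from $\xi$ produces $(u,y)$. By consistency, every equilibrium therefore has $u\in\mathbb R\mathbf 1$ and $y\perp\mathbf 1$. Conversely, any such $(u,y)$ gives a saddle point of its test problem, so it comes from an equilibrium.

Let $\mathcal N=\{\nu:F\nu=\nu,\ B\nu=0\}$. Primal estimates vanish at $(\nu,0)$ for $\nu\in\mathcal N$, so the method descends to $\mathbb R^d/\mathcal N$. This creates no new equilibria. Indeed, if $F\xi+\Gamma y-\xi=\nu\in\mathcal N$, the states on the test problem are $\xi+t\nu$, and stability forces $\nu=0$. In the quotient, an equilibrium is determined by $(u,y)$, which proves a).

The linear map $(\xi,y)\mapsto(\mathbf 1^Ty,\Pi u)$ vanishes on the kernel of $(\xi,y)\mapsto\xi-\xi^+$. It therefore factors through the latter map, which proves b). ∎

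The two numbers that govern the method are

$$
\mu_x=\lambda^Tf,\qquad \mu_y=\operatorname{tr}(\Lambda S\Pi).
$$

To see their role, take $m=p$ and a real matrix $a$, with rows $a_j$, such that

$$
aa^T=\Pi,\qquad ae=0 .
\tag{3.2}
$$

Let $n_j(\varepsilon),\tilde n_j(\varepsilon)\in\mathbb R^p$ be analytic near $0$, with $n_j(0)=\tilde n_j(0)=a_j$. Let $\Phi(\varepsilon)$ be the linear map $\xi\mapsto\xi^+$ obtained by replacing the $j$-th subproblem with

$$
y_j=P_jr_j/C_{jj},\qquad P_j=n_j\tilde n_j^T/(\tilde n_j^Tn_j).
\tag{3.3}
$$

Thus $y_j$ is a multiple of $n_j$, and $u_j\perp\tilde n_j$. When $\tilde n_j=n_j$, this is the actual pass for $J_j=0$ on $Y_j=\mathbb Rn_j$. Put

$$
\theta=\sum_j\langle n_j'(0),e\rangle,\qquad \tilde\theta=\sum_j\langle\tilde n_j'(0),e\rangle .
$$

The next lemma shows that the slow motion of $\Phi(\varepsilon)$ depends on these data only through $\theta$ and $\tilde\theta$.

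**Lemma 3.2.** *Suppose $\theta\tilde\theta\ne0$. Then $\mu_x\mu_y\ne0$, and for small $\varepsilon$ there are injective linear maps $V(\varepsilon):\mathbb R^2\to\mathbb R^{d\times p}$, analytic in $\varepsilon$, such that $V(0)(\alpha,\beta)=\alpha fe^T+\beta Sa$ and*

$$
\Phi(\varepsilon)V(\varepsilon)=V(\varepsilon)\big(I+\varepsilon K+O(\varepsilon^2)\big),\qquad
K=\begin{pmatrix}0&-\theta/\mu_x\\ \tilde\theta/\mu_y&0\end{pmatrix}.
\tag{3.4}
$$

*Proof.* By (3.2), the $a_j$ span $e^\perp$, and their only linear relation is $\sum_ja_j=0$. The saddle points at $\varepsilon=0$ are therefore $x=\alpha e$, $y=\beta a$. By Lemma 3.1, $V(0)$ is a bijection onto the fixed space of $\Phi(0)$.

Stability makes $\Phi(0)$ power bounded, so its eigenvalue $1$ is semisimple. Let $\mathcal P(\varepsilon)$ be the spectral projector for the two eigenvalues near $1$, and set $V(\varepsilon)=\mathcal P(\varepsilon)V(0)$. This gives (3.4) with some matrix $K$.

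To identify $K$, run one pass from $\xi=V(\varepsilon)(\alpha,\beta)$ and write $(\dot\alpha,\dot\beta)=K(\alpha,\beta)$. Then

$$
y_j=(\beta+O(\varepsilon))n_j,\qquad u_j=\alpha e+O(\varepsilon),\qquad
\xi-\xi^+=-\varepsilon(\dot\alpha fe^T+\dot\beta Sa)+O(\varepsilon^2).
$$

Multiply the first identity in (3.1) on the right by $e$. Since $ae=0$, the terms of order $\varepsilon$ give $\theta\beta=-\mu_x\dot\alpha$.

Next take the inner product of the second identity with $a$. Since $\Pi a=a$ and $u_j\perp\tilde n_j$, the left side is

$$
\sum_j\langle a_j-\tilde n_j,u_j\rangle=-\varepsilon\tilde\theta\alpha+O(\varepsilon^2).
$$

By (3.2), the right side is $-\varepsilon\mu_y\dot\beta+O(\varepsilon^2)$. Hence $\tilde\theta\alpha=\mu_y\dot\beta$. Both equations hold for all $(\alpha,\beta)$, so $\mu_x,\mu_y\neq0$ and $K$ is as stated. ∎

We can now prove the speed limit. This is the only step that uses the repetition of the order to restrict how fast information travels.

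**Proposition 3.3.** *We have $\mu_x\mu_y\ge\theta_*^2$.*

*Proof.* First take $n_j=\tilde n_j=a_j+\varepsilon e$ in Lemma 3.2. If $\mu_x\mu_y<0$, then $K$ has a positive eigenvalue, so $\Phi(\varepsilon)$ has spectral radius above one for small $\varepsilon>0$. This contradicts stability. Hence $\mu_x\mu_y>0$.

Now choose $a=\Delta^\dagger W$, which satisfies (3.2). For complex $\zeta\ne0$, let $\Theta_j$ be the diagonal matrix whose first $j$ diagonal entries are $\zeta$ and whose others are $1$. Set

$$
n_j=\Theta_ja_j,\qquad \tilde n_j=\Theta_j^{-1}a_j,
$$

and let $\Psi(\zeta)$ be the map on $\mathbb C^{d\times p}$ defined by (3.3). We claim that

$$
\text{the spectral radius of }\Psi(\zeta)\text{ is at most }|\zeta|\quad\text{whenever }|\zeta|\ge1.
\tag{3.5}
$$

If $|\zeta|=1$, then $\tilde n_j=\overline{n_j}$, and $P_j$ is the orthogonal projector onto $\mathbb Cn_j$. So $\Psi(\zeta)$ is the actual pass for a quadratic problem in $\mathbb C^p\cong\mathbb R^{2p}$ with a saddle point at the origin. Stability gives $|\operatorname{tr}\Psi(\zeta)^t|\le dp$ for all $t$.

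Each $p\times p$ block of $\Psi(\zeta)^t$ is a linear combination, with constant coefficients, of products $P_{j_q}\cdots P_{j_1}$. Here $(j_1,\dots,j_q)$ is a possibly empty subsequence of $t$ copies of $(1,\dots,p)$. Substitute $P_j(\zeta)=\Theta_jP_j(1)\Theta_j^{-1}$ into such a product.

When $j$ follows $l$ in the subsequence, the factor $\Theta_j^{-1}\Theta_l$ appears. If $j>l$, its diagonal entries lie in $\{1,\zeta^{-1}\}$. If $j\le l$, they lie in $\{1,\zeta\}$, and this case occurs at most $t-1$ times. The two outer factors contribute at most one more positive power of $\zeta$.

Thus $\zeta^{-t}\operatorname{tr}\Psi(\zeta)^t$ is a polynomial in $1/\zeta$. By the maximum principle, $|\operatorname{tr}\Psi(\zeta)^t|\le dp|\zeta|^t$ for $|\zeta|\ge1$. The spectral radius equals $\limsup_t|\operatorname{tr}\Psi(\zeta)^t|^{1/t}$, so (3.5) follows.

Finally, apply Lemma 3.2 with $\zeta=1+\varepsilon$. Let $U$ be the lower triangular matrix of ones. Then $\Delta U\Pi=\Pi$, so $\Pi U\Pi=\Delta^\dagger$, and

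$$
\theta=-\tilde\theta=\frac{\langle a,U\rangle}{\sqrt p}=\frac{\langle\Delta^\dagger W,\Delta^\dagger\rangle}{\sqrt p}=\theta_* .
$$

By (3.4), $\Psi(1+\varepsilon)$ has an eigenvalue $1+\varepsilon\theta_*/\sqrt{\mu_x\mu_y}+O(\varepsilon^2)$. Comparing with (3.5) and letting $\varepsilon\downarrow0$ completes the proof. ∎

We now define the hard instances. For $\varepsilon>0$, take $m=p$ and

$$
n_i=\Pi e_i+\frac{\varepsilon\theta_*}{p}\,e,\qquad Y_i=\mathbb Rn_i,\qquad J_i(y_i)=\langle x^*,y_i\rangle,\qquad x^*=R\,e .
\tag{3.6}
$$

This is the saddle point form of the linear system $\langle n_i,x\rangle=\langle n_i,x^*\rangle$, $1\le i\le p$, and $(x^*,0)\in Z$ is a saddle point. Let $n$ be the matrix with rows $n_i$, and put $z^\pm=(x^*,\pm Dn/\|n\|)\in Z$. For given $\varepsilon$, none of these objects depends on the method or the order.

**Theorem 3.4.** *Suppose Algorithm 1 is admissible.*

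*a) We have $\liminf_{T\to\infty}T\,\mathcal E(T)\ge\kappa_pRD$. The problems (3.6) and the points $z^\pm$ suffice for this bound.*

*b) For all sufficiently large $T$, on problem (3.6) with $\varepsilon=1/T$,*

$$Q(\hat z,z^-)\ge\frac{\kappa_pRD}{2T}$$

*for every order drawn, even if the averaging weights are chosen after seeing the problem.*

*Proof.* Fix $\sigma>0$ and let $\varepsilon=\sigma/T$. Implied constants may depend on $\sigma,p,R,D$ and the method. They are uniform over the finitely many orders.

Fix an order $\omega$ and put $v_\omega=\theta_*/\sqrt{\mu_x\mu_y}$. By Proposition 3.3, $0<v_\omega\le1$. The state $\xi^*=Rfe^T$ is a fixed point, and $\xi^t-\xi^*$ evolves under the map $\Phi(\varepsilon)$ of Lemma 3.2. Here $a$ is $\Pi$ with its rows permuted, and $\theta=\tilde\theta=\theta_*$. Moreover, $\xi^0-\xi^*=V(0)(-R,0)$.

Since $\Phi(0)$ is power bounded, it is nonexpansive in some norm. In that norm, $\|\Phi(\varepsilon)^t\|\le(1+O(\varepsilon))^t=O(1)$ for $t\le T$. Using $V(\varepsilon)=V(0)+O(\varepsilon)$ and (3.4), we obtain

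$$
\xi^t-\xi^*=V(0)\exp(\varepsilon tK)(-R,0)+O(\varepsilon),\qquad 0\le t\le T .
$$

We have $K^2=-v_\omega^2I$, and $K$ has zero diagonal. Every primal estimate in pass $t$ therefore equals

$$
x^*-R\cos(\sigma v_\omega t/T)\,e+O(1/T).
\tag{3.7}
$$

On problem (3.6), $Q(\hat z,(x^*,y))=\langle\hat x-x^*,\sum_iy_i\rangle$ for every $\hat y\in Y$. Also $\sum_in_i=\varepsilon\theta_*e$ and $\|n\|^2=p-1+O(\varepsilon^2)$. Let $w_t$ be the total averaging weight of pass $t$. Then (3.7) gives

$$
T\,Q(\hat z,z^\pm)=\mp\,\kappa_pRD\,\sigma\sum_{t}w_t\cos(\sigma v_\omega t/T)+O(1/T).
\tag{3.8}
$$

Part b) follows by taking $\sigma=1$, because $\cos1>1/2$.

For a), let $\nu_T$ be the law of $v_\omega t/T\in[0,1]$ when $\omega$ is the random order and $t$ is drawn with probabilities $w_t$. This law does not depend on $\sigma$. Choose a subsequence along which $T\mathcal E(T)$ tends to its lower limit and $\nu_T$ converges weakly to some $\nu$. By (3.8), the lower limit is at least $\kappa_pRD\sup_{\sigma>0}|\varphi(\sigma)|$, where

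$$
\varphi(\sigma)=\sigma\int_0^1\cos(\sigma s)\,d\nu(s).
$$

The function $\varphi$ is odd and entire of exponential type at most one, and $\varphi'(0)=1$. Bernstein's inequality [4, Chapter 11] states that an entire function of exponential type at most one that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|\varphi'|\le\sup_{\mathbb R}|\varphi|$. Whether or not $\varphi$ is bounded, we conclude that $\sup_{\sigma>0}|\varphi(\sigma)|\ge1$. ∎

We next specify parameters that attain this bound. Let $\rho=\frac{D}{2R}\sqrt{p/(p-1)}$, and let $L$ be the lower triangular matrix with $L+L^T=2\rho W$. On states $\xi\in\mathbb R^{p\times m}$ with $\mathbf 1^T\xi=0$, use the pass

$$
y=\xi-Lu,\qquad u_j\in\partial J_j(y_j),\qquad \xi^+=\xi-2\rho Wu .
\tag{3.9}
$$

This has the form (2.1) with $B=C=L^{-1}$. Put $x^t=\frac1p\sum_ju_j^t$, and output the mean of the points $z^t=(x^t,y^t)$.

**Theorem 3.5.** *Method (3.9) is admissible. If the order is uniformly random, then $\mathbb E[Q(\hat z,z)]\le\kappa_pRD/T$ for every problem (1.1), every $z\in Z$ and every $T\ge1$.*

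*Proof.* Put $f=L\mathbf 1$, so that $\mathbf 1^Tf=\rho\mathbf 1^TW\mathbf 1=0$. At a fixed point, $u=\mathbf 1x^T$ for some $x$, and then $\mathbf 1^Ty=0$. Conversely, a saddle point $(x,y)$ gives the fixed point $y+fx^T$. So the method is consistent.

For any $z=(x,y)\in\mathbb R^m\times Y$, define

$$
h=\Pi y,\qquad \xi_z=h+fx^T,\qquad \mathcal V(\xi)=\frac1{4\rho}\langle\xi-\xi_z,W^\dagger(\xi-\xi_z)\rangle .
$$

Write $\bar u=u^t-\mathbf 1x^T$. By (3.9), $y^t-h=\xi^t-\xi_z-L\bar u$. Since $J(y^t)-J(y)\le\langle u^t,y^t-y\rangle$,

$$
Q(z^t,z)\le\langle y^t-h,\bar u\rangle=\langle\xi^t-\xi_z,\bar u\rangle-\rho\langle\bar u,W\bar u\rangle=\mathcal V(\xi^t)-\mathcal V(\xi^{t+1}).
$$

If $z$ is a saddle point, the left side is nonnegative, which proves stability. In general, summation and convexity give $T\,Q(\hat z,z)\le\mathcal V(0)$.

We have $f_j=\rho(W_{jj}+2\sum_{l<j}W_{jl})$. Because $W$ is circulant with zero row sums, $\Delta f=2\rho We_1$. Hence $f=2\rho\Delta^\dagger We_1$ and $f^TW^\dagger f=4\rho^2s_p/p$. It follows that

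$$
T\,Q(\hat z,z)\le\frac{\operatorname{tr}(W^\dagger hh^T)}{4\rho}+\frac{f^TW^\dagger hx}{2\rho}+\frac{\rho s_p}{p}\|x\|^2 .
\tag{3.10}
$$

A uniform permutation of the rows of $h$ gives $\mathbb E[h]=0$ and $\mathbb E[hh^T]=\|h\|^2\Pi/(p-1)$. The expectation of the right side is therefore at most

$$
\frac{s_pD^2}{4\rho(p-1)}+\frac{\rho s_pR^2}{p}=\kappa_pRD. \qquad∎
$$

For comparison, we record what the method of [8] achieves with independent sampling. Start from $x^0=\bar x^0=0$ and $y^0=0$. At iteration $t$, draw $i$ uniformly, leave the other blocks unchanged, and set

$$
y_i^{t+1}=\operatorname{prox}_{\tau J_i}(y_i^t+\tau\bar x^t),\qquad x^{t+1}=x^t-\eta\sum_jy_j^{t+1},\qquad \bar x^{t+1}=x^{t+1}+p(x^{t+1}-x^t).
$$

On (1.1), this iteration is equivalent to that of [6]. The following bound is therefore known in substance, and we prove it to fix the constant.

**Proposition 3.6.** *Suppose $0\in Y$, $\eta=R/(pD)$ and $\tau=1/(p\eta)$. With $N'=N+p-1$, let $\hat x=\frac1{N'}\sum_{t=0}^{N-1}\bar x^t$ and $\hat y=\frac1{N'}(\sum_{t=1}^{N-1}y^t+py^N)$. Then for all $z\in Z$,*

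$$
\mathbb E[Q(\hat z,z)]\le\frac{pRD+(p-1)(J(0)-J(y))}{N+p-1}.
$$

*Proof.* Let $r^t=\sum_jy_j^t$ and $g^t=pr^{t+1}-(p-1)r^t$. Sum the three-point inequalities of the $p$ possible subproblems at iteration $t$. This gives

$$
\begin{aligned}
&\mathbb E\Big[pJ(y^{t+1})-(p-1)J(y^t)-J(y)+\Big\langle\bar x^t,\sum_jy_j\Big\rangle-\langle x,g^t\rangle\Big]\\
&\quad\le\mathbb E\Big[\langle\bar x^t-x,g^t\rangle+\frac p{2\tau}\big(\|y-y^t\|^2-\|y-y^{t+1}\|^2-\|r^{t+1}-r^t\|^2\big)\Big].
\end{aligned}
$$

The vectors $w^t=\bar x^t+\eta r^t$ satisfy $w^{t+1}=w^t-\eta g^t$. Hence

$$
\langle\bar x^t-x,g^t\rangle\le\frac{\|w^t-x\|^2-\|w^{t+1}-x\|^2}{2\eta}+\frac{\eta p^2}2\|r^{t+1}-r^t\|^2 .
$$

The terms in $\|r^{t+1}-r^t\|^2$ cancel. Sum over $t$, use convexity of $J$, and note that $R^2/(2\eta)+pD^2/(2\tau)=pRD$. ∎

The term $J(0)-J(y)$ is nonpositive when the starting point minimizes $J$. On (3.6) with $\varepsilon=\sigma/T$ and fixed $\sigma$, it is $O(1/T)$. So, with $N=pT$, independent sampling has expected gap at most $(1+o(1))RD/T$ on the instances of Theorem 3.4. This is smaller than the shuffle-once lower bound by the factor $\kappa_p$, which tends to infinity with $p$.

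## 4. Lower bound analysis without the stationarity assumption.

In this section, an algorithm is any deterministic procedure that makes $N$ calls and then outputs $\hat z$. In each call, it chooses a block $i$, a stepsize $\tau>0$ and a point $q$ as arbitrary functions of the earlier answers, and it receives $\operatorname{prox}_{\tau J_i}(q)$. We restrict the comparison point so that no order is better suited to it than another.

**Definition 4.1.** A point $z=(x,y)$ is *symmetric* if the inner products among $x,y_1,\dots,y_p$ are unchanged by every permutation of the blocks.

For symmetric $z\in Z$, we have $hx=0$ and $hh^T=\|h\|^2\Pi/(p-1)$ in (3.10). Thus method (3.9), in any fixed order, satisfies

$$
Q(\hat z,z)\le\kappa_pRD/T .
\tag{4.1}
$$

The following lemma reduces lower bounds to the construction of a sequence in $\mathbb R^p$.

**Lemma 4.2.** *Let $N\ge p$ and $m\ge6N$. Fix $\beta,\sigma>0$ and integers $0<t_1<\dots<t_N<M<3N$. Suppose that to each block sequence $i_1,\dots,i_N$ which the algorithm may use, we can assign vectors $\chi(0),\dots,\chi(M)\in\mathbf 1^\perp$ with $\chi(0)=\chi(M)=0$ such that*

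*(i) $\chi_{i_s}(t_s)\ge\beta$ for every $s$;*

*(ii) the values $\chi_{i_s}(t)$ for $t\le t_s$ depend only on $i_1,\dots,i_s$;*

*(iii) $\sum_{t=1}^M\langle c,\chi(t)-\chi(t-1)\rangle^2\le\sigma^2\|c\|^2$ for all $c\in\mathbb R^p$.*

*Then there are a problem (1.1) with a saddle point in $Z$ and a symmetric $z\in Z$ such that*

$$
Q(\hat z,z)\ge\frac{p\beta RD}{\sqrt{(M+1)\big((p-1)\sigma^2+p\beta^2\big)}} .
\tag{4.2}
$$

*Proof.* Rescale $\chi,\beta,\sigma$ so that $(p-1)\sigma^2+p\beta^2=D^2$. For orthonormal vectors $v_1,\dots,v_{M+1}$, to be chosen below, put

$$
y_i^{[k]}=\sum_{t=1}^{k}(\chi_i(t)-\chi_i(t-1))v_t,\qquad y_i=y_i^{[M]}+\beta v_{M+1}+w_i,\qquad x=-\frac R{\sqrt{M+1}}\sum_{t=1}^{M+1}v_t .
$$

The Gram matrix $\mathcal G$ of the vectors $y_i^{[M]}$ satisfies $\mathcal G\mathbf 1=0$, so (iii) gives $\mathcal G\preceq\sigma^2\Pi$. Choose the $w_i$ orthogonal to all $v_t$ and with Gram matrix $\sigma^2\Pi-\mathcal G$. With $\delta=\beta R/\sqrt{M+1}$, we then have

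$$
yy^T=\sigma^2\Pi+\beta^2\mathbf 1\mathbf 1^T,\qquad \langle x,y_i\rangle=-\delta,\qquad \sum_iy_i=p\beta v_{M+1}.
\tag{4.3}
$$

So $z=(x,y)$ is symmetric, $\|x\|=R$ and $\|y\|=D$.

The *generators* of block $i$ are the origin, with cost $\delta$, and the points $y_i$ and $y_i^{[t_s]}$ for $i_s=i$, each with cost $0$. Let $Y_i$ be their convex hull. Let $J_i(w)$ be the least cost of a convex combination of generators that equals $w$. By (i), $J_i(w)-\langle x,w\rangle\ge\delta$ on $Y_i$, with equality at the origin. Hence $(x,0)$ is a saddle point. If $v_{M+1}\perp\hat x$, then also $Q(\hat z,z)\ge p\delta$, which is (4.2).

It remains to answer the calls consistently. At call $s$, choose the missing vectors among $v_1,\dots,v_{t_s}$ orthogonal to all query points seen so far. After the last call, choose the remaining $v_t$ and the $w_i$ orthogonal to all query points and to $\hat x$. Dimension $6N$ leaves room for these choices.

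Let $q$ be the query point of call $s$, let $i=i_s$, and let $P$ project onto the span of $v_1,\dots,v_{t_s}$. By (ii), the generators of block $i$ up to $y_i^{[t_s]}$ are known at this call. The map $P$ fixes them and sends all later generators to $y_i^{[t_s]}$, without changing costs. For $w\in Y_i$, the vector $w-Pw$ is orthogonal to $q$, so $\|Pw-q\|\le\|w-q\|$. The proximal point can therefore be computed from the known generators alone. ∎

We now apply the lemma, first to cyclic orders and then to arbitrary selection rules.

**Theorem 4.3.** *Let $m\ge6N$. For every deterministic algorithm, each of the following bounds holds for some problem (1.1) with a saddle point in $Z$ and some symmetric $z\in Z$.*

*a) If the algorithm makes $T=N/p$ passes in a fixed cyclic order, then $Q(\hat z,z)\ge\kappa_pRD/(T+p)$.*

*b) For any selection rule, if $p\ge24$ and $N\ge p\ln^2p$, then $Q(\hat z,z)\ge c_0\,p\ln p\,RD/N$, where $c_0>0$ is an absolute constant.*

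*Proof.* For a), relabel the order as $1,\dots,p$. Take $t_s=s$, $M=N+1$, and $\chi(t)=W^\dagger e_{i_t}$ for $1\le t\le N$. Then (i) and (ii) hold with $\beta=s_p/p$.

Over one full cycle, the outer products of the increments of $\chi$ sum to $W^\dagger\Delta^T\Delta W^\dagger=\Pi$. The identity $\sum_{k=1}^{p-1}\sin^{-2}(\pi k/p)=(p^2-1)/3$ shows that each of the two end increments has squared norm at most $p/12$. So (iii) holds with $\sigma^2=T+p/6$. The same identity and the Cauchy–Schwarz inequality give $p\beta^2\le(p-1)p/12$. The bound (4.2) is thus at least $\kappa_pRD/\sqrt{(T+1)(T+p/4)}$, which proves a).

For b), let $r=\lfloor p/24\rfloor$, $M=2(N+r)$ and $n_0=\lceil8N/p\rceil$. Write $H_k=\sum_{l=1}^k1/l$, with $H_0=0$. Place the calls at times $r+1,\dots,r+N$, and from now on index each call by its time $s$.

Call $s$ is *counted* if it is among the first $n_0$ calls to its block, and *final* if it is the $n_0$-th. There are at most $p/8$ final calls. Let $r_s$ be the smaller of $r$ and the time since the previous call to the same block, with $r_s=r$ if there was none. Let $\mathcal B_s$ be the set of blocks not called at any time in $(s-r,s]$, so that $|\mathcal B_s|\ge p/2$.

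Writing $[\cdot]$ for an indicator, define for each counted call

$$
k_s(t)=(H_{r_s}-H_{|t-s|})_++[s\le t<s+r]+H_r\,[s\text{ final}]\,[s\le t<s+N].
$$

Put $k_s=0$ for the other calls, and set

$$
\chi_i(t)=\sum_sk_s(t)\Big([i=i_s]-\frac{[i\in\mathcal B_s]}{|\mathcal B_s|}\Big).
$$

Then $\chi(t)\perp\mathbf 1$ and $\chi(0)=\chi(M)=0$. We verify the three conditions with $\beta=H_r/2$.

*Condition (i).* Since $\sum_{l=0}^{r-1}(H_r-H_l)=r$, we have $\sum_sk_s(t)\le3r+pH_r/8$. The negative terms of $\chi_i(t)$ therefore total at most $6r/p+H_r/4\le H_r/2$ in absolute value. It suffices to show that the positive terms of $\chi_{i_s}(s)$ total at least $H_r$.

This is clear if the final call to block $i_s$ has occurred by time $s$. Otherwise, all calls to this block up to time $s$ are counted. Let those in $(s-r,s]$ occur at times $s-d_j$, where $0=d_0<\dots<d_q<r$, and put $d_{q+1}=r$. Then $r_{s-d_j}\ge d_{j+1}-d_j$. Because $H_{k+l}\le\max\{H_k,H_l\}+1$,

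$$
k_{s-d_j}(s)\ge(H_{d_{j+1}-d_j}-H_{d_j})_++1\ge H_{d_{j+1}}-H_{d_j}.
$$

Summing over $j$ gives $H_r$.

*Condition (ii).* A later call $s'$ contributes to $\chi_{i_s}$ only if $i_{s'}=i_s$ or $i_s\in\mathcal B_{s'}$. In both cases $s\le s'-r_{s'}$, so $k_{s'}(t)=0$ for $t\le s$.

*Condition (iii).* We have $\langle c,\chi(t)\rangle=\sum_s\gamma_sk_s(t)$, where $\gamma_s$ is $c_{i_s}$ minus the mean of $c$ over $\mathcal B_s$ for counted calls, and $\gamma_s=0$ otherwise. Since $\gamma_s^2\le2c_{i_s}^2+4\|c\|^2/p$,

$$
\|\gamma\|^2\le(2n_0+4N/p)\|c\|^2,\qquad \sum_{s\text{ final}}\gamma_s^2\le3\|c\|^2 .
$$

The second and third terms of $k_s$ thus contribute increment sequences with norms at most $2\|\gamma\|$ and $2\sqrt3H_r\|c\|$, respectively.

For the first term, we argue by duality. The inner product of its increment sequence with $g\in\ell^2(\mathbb Z)$ is

$$
\sum_{l=1}^{r_s}\frac{g_{s+1-l}-g_{s+l}}l
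=\sum_{l=1}^{r_s}\frac{g_{s-l}-g_{s+l}}l+g_s-\sum_{l=1}^{r_s-1}\frac{g_{s-l}}{l(l+1)}-\frac{g_{s-r_s}}{r_s}.
\tag{4.4}
$$

The maximal inequality for the discrete Hilbert transform [10] states that the sequence

$$
s\mapsto\sup_{k\ge1}\Big|\sum_{l=1}^k\frac{g_{s-l}-g_{s+l}}l\Big|
$$

has $\ell^2$ norm at most $c_1\|g\|$, for an absolute constant $c_1$. As sequences in $s$, the next two terms on the right of (4.4) each have norm at most $\|g\|$. The last term is bounded pointwise by $(\sum_{l\ge1}g_{s-l}^2/l^2)^{1/2}$, so its norm is at most $2\|g\|$. The first term of $k_s$ therefore contributes an increment sequence of norm at most $(c_1+4)\|\gamma\|$.

Since $H_r$ is of order $\ln p$ and $N\ge p\ln^2p$, condition (iii) holds with $\sigma^2=c_2N/p$ for an absolute constant $c_2$. The denominator of (4.2) is then $O(N)$, which proves b). ∎

By (4.1), part a) is asymptotically exact and part b) is exact up to a constant factor. The next corollary draws two consequences.

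**Corollary 4.4.** *Let $p\ge24$, $N\ge p\ln^2p$ and $m\ge6N$.*

*a) Suppose a randomized algorithm satisfies $Q(\hat z,z)\le b(\omega,z)$ for every problem, every $z\in Z$ and every outcome $\omega$ of its randomness. Suppose also that $b$ does not depend on the problem, and depends on $z$ only through the inner products among $x,y_1,\dots,y_p$. Then for one fixed set of these inner products, $b\ge c_0\,p\ln p\,RD/N$ for all $\omega$.*

*b) For every deterministic algorithm, there are a problem with $1$-strongly convex $J$ and a symmetric point $z$ with $\|x\|\le R$ such that $Q(\hat z,z)\ge\frac12(c_0\,p\ln p\,R/N)^2$.*

*Proof.* For a), fix $\omega$ and apply Theorem 4.3 b). The inner products in (4.3) do not depend on $\omega$.

For b), add $\frac12\|y_i\|^2$ to each $J_i$. A call to the modified block can be simulated by one call to the original block, and the gap decreases by at most $D^2/2$. Apply Theorem 4.3 b) with $D=c_0\,p\ln p\,R/N$. ∎

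Part a) shows that averaging a bound such as (3.10) cannot remove the logarithm, whatever algorithm or sampling rule is used.

## 5. Conclusions.

We have shown that the optimal asymptotic rate of admissible stationary shuffle-once methods for (1.1) is exactly $\kappa_pRD/T$, with $\kappa_p\sim\pi^{-1}\ln p$. The independent sampling of Dang and Lan avoids this factor on the same instances. The same constant governs all deterministic cyclic algorithms at symmetric comparison points, and adaptive block selection can improve it by at most a constant factor.

The two lower bounds have different scopes. The instances in Theorem 3.4 are independent of the order, but the method must be stationary. Theorem 4.3 allows arbitrary deterministic algorithms, but its instance depends on the algorithm, including its order. We have not determined whether a nonstationary shuffle-once method can remove the logarithm on instances fixed before the shuffle.
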